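# A Randomized Algorithm for Submodular Function Minimization with Õ(n³) Operations and Oracle Calls in Õ(n) Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a randomized algorithm that minimizes a real valued submodular function on $n$ elements with $\tilde O(n^3)$ function evaluations and $\tilde O(n^3)$ further operations, while storing only $\tilde O(n)$ numbers. With high probability, it returns the unique maximal minimizer. The bounds do not depend on the function values. They hold in a model with exact real arithmetic, square roots, and random sampling.

Iwata and Orlin find this minimizer in $O(n^6\mathrm{EO}\log nM)$ time for integer values of magnitude at most $M$, and in $O((n^5\mathrm{EO}+n^6)\log n)$ time in general, where EO is the time for one evaluation. Our operation count matches, up to logarithmic factors, the best published bound, due to Ene and Nguyen. It does so in nearly linear space instead of quadratic space. Their algorithm makes fewer evaluations, by a factor of about $n$.

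## 1 Introduction

Throughout, $V$ is a set of $n$ elements. A function $f:2^V\to\mathbf R$ is called *submodular* when

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$$

holds for all $X,Y\subseteq V$. Cuts in graphs, ranks in matroids, and joint entropies all have this property. We are given $f$ through an evaluation oracle, and we seek a set of smallest value. The union of two minimizers is a minimizer, so exactly one minimizer is maximal.

Grötschel, Lovász, and Schrijver [9] solved the problem in polynomial time with the ellipsoid method. Combinatorial algorithms followed [11, 21], and Orlin [20] reached $O(n^5\mathrm{EO}+n^6)$ time. Iwata and Orlin [12] gave a simple algorithm that finds the maximal minimizer of an integer valued function in $O(n^6\mathrm{EO}\log nM)$ time. They refined it to $O((n^4\mathrm{EO}+n^5)\log nM)$, and to $O((n^5\mathrm{EO}+n^6)\log n)$ for real values. Kamiyama [14] recently attained Orlin's bound with additions, subtractions, and comparisons alone.

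Cutting plane methods are faster [4, 13, 17]. The best published strongly polynomial bound is $O(n^2\log n\cdot\mathrm{EO}+n^3\log^{O(1)}n)$, obtained by Ene and Nguyen [7] with a randomized algorithm in exact real arithmetic.

All of these algorithms keep an object whose size can be quadratic or larger: a convex combination of extreme bases, a dense matrix, or a digraph of implications. For general convex minimization, quadratic memory is known to be necessary for the optimal number of queries [1].

In this paper, we show that nearly cubic arithmetic is possible without such an object. Our algorithm keeps one vector and a graph with $O(n\log n)$ edges. It runs the greedy algorithm on $\tilde O(n^2)$ linear orderings and makes no other oracle calls. It thus takes $\tilde O(n^3\mathrm{EO}+n^3)$ time and $\tilde O(n)$ space, and it finds the maximal minimizer with high probability (Theorem 7.1). Here $\tilde O$ hides powers of $\log n$, which are large and which we have not optimized.

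In our model, a word holds a real number. The four arithmetic operations, square roots, comparisons, and draws of uniform or standard normal variables take unit time. We make no claim about bit lengths.

Compared with the strongly polynomial bound of [12], we save a factor of about $n^2$ in evaluations and $n^3$ in operations. Compared with [7], we save a factor of about $n$ in space, but we fall short by a factor of about $n$ in evaluations. The running times agree up to logarithmic factors when EO is polylogarithmic, and ours is larger otherwise. The new algorithm is not fully combinatorial, and it produces no dual certificate.

The algorithm learns a graph in which the maximal minimizer has a small cut. Its edges are pairs of elements that change places when a Gaussian perturbation of the current point is moved along a segment. Integration by parts bounds the weight of the edges that cross the minimizer. A pair of small effective resistance therefore lies on one side, and it can be contracted.

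The closest earlier method is the geometric rescaling of Dadush, Végh, and Zambelli [4], which also minimizes the norm of a sum of bases in a changing metric. Its metric is a dense matrix, whereas ours is a sparse Laplacian. We borrow the following ideas.

- Shifting $f$ by the best known value is the sliding technique of [4]; see also [8].
- Carrying one potential through all contractions follows [7]. Contracting well connected pairs goes back to [19].
- Electrical potentials and determinants are used to measure progress in [2, 3].
- Gaussian smoothing is standard [5], and Lemma 2.1 is a relative of Talagrand's level-one inequality [22].
- The search in Section 4 imitates the point selection lemma of [10].

Section 2 collects the tools, and Section 3 describes the algorithm. Its three subroutines occupy Sections 4, 5, and 6. Section 7 proves the main theorem.

## 2 Base polyhedra and Laplacians

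We refer to [6, 8, 18] for the facts on submodular functions used here. Let $h$ be submodular on a set $U$, with $h(\emptyset)=h(U)=0$. Write $\chi_X$ for the characteristic vector of $X$, and $g(X)=g\cdot\chi_X$. A *base* is a vector $g$ with $g(U)=0$ and $g(X)\le h(X)$ for all $X$.

Given $y\in\mathbf R^U$, list the elements as $v_1,\dots,v_k$ in nonincreasing order of $y$, breaking ties by a fixed rule. Let $P_i=\{v_1,\dots,v_i\}$. The greedy algorithm yields the base $g_y$ with $g_y(v_i)=h(P_i)-h(P_{i-1})$. The Lovász extension is the convex function

$$\hat h(y)=\max\{g\cdot y\mid g\text{ a base}\}=g_y\cdot y=\sum_{i<k}\bigl(y(v_i)-y(v_{i+1})\bigr)h(P_i).\tag{2.1}$$

A base that attains the maximum is *optimal at* $y$. Such a base is a subgradient of $\hat h$ at $y$.

For a pair $e=\{u,v\}$, put $b_e=\chi_u-\chi_v$ and $\Pi_e=\{y\mid b_e\cdot y=0\}$. Suppose that $y$ lies on $\Pi_e$ and on no other such hyperplane. Then $u$ and $v$ are adjacent in the ordering. Placing $u$ first instead of $v$ adds $c_e(y)b_e$ to the greedy base, where $c_e(y)\ge0$. Both bases are optimal at $y$.

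Let $\nu_e$ be the measure on $\Pi_e$ for which Lebesgue measure is $d\nu_e\,d(b_e\cdot y)$. Let $\delta(A)$ be the set of pairs with exactly one element in $A$.

**LEMMA 2.1.** *Suppose $h(A)\le0$, and put $B(y)=-g_y(A)\ge0$. Let $Y$ be a normal vector with density $\psi$ and covariance $C$, where $\chi_A^\top C^{-1}\chi_A\le\kappa^2$. Let $\mathcal Y$ be a Borel set and $\beta\ge0$ a number such that $-g(A)\le\beta$ for every base $g$ optimal at a point of $\mathcal Y$. Then, for every $\ell>0$,*

$$\sum_{e\in\delta(A)}\int_{\Pi_e\cap\mathcal Y}c_e\,\psi\,d\nu_e\le\kappa\Bigl(\ell\,\mathbf E\min\{B(Y),\beta\}+\beta e^{-\ell^2/2}\Bigr).$$

*Proof.* We may assume $A\ne\emptyset$. Put $\tilde B=\min\{B,\beta\}$. Almost every line parallel to $\chi_A$ misses the hyperplanes $\Pi_e$ with $e\notin\delta(A)$, and it meets the others one at a time. Move along such a line in the direction $\chi_A$. At each crossing, an element of $A$ overtakes an element outside $A$, and $B$ drops by $c_e$. Hence $\tilde B$ is nonincreasing on the line, and it drops by exactly $c_e$ at crossings in $\mathcal Y$.

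We have $|b_e\cdot\chi_A|=1$ for $e\in\delta(A)$. By Fubini's theorem and integration by parts on each line, the left side is therefore at most

$$\int\tilde B\;(\chi_A\cdot\nabla\psi)\,dy=\mathbf E[\tilde B(Y)\,\xi],\qquad \xi=-\chi_A^\top C^{-1}(Y-\mathbf EY).$$

The variable $\xi$ is centered normal, with standard deviation at most $\kappa$. Outcomes in which $\xi$ is at most $\ell$ standard deviations contribute at most $\kappa\ell\,\mathbf E\tilde B(Y)$. The others contribute at most $\kappa\beta e^{-\ell^2/2}$. ∎

We also use Gaussian concentration [16]: a 1-Lipschitz function of a standard normal vector exceeds its median by more than $t$ with probability at most $e^{-t^2/2}$.

Our linear algebra rests on a theorem of Kyng and Sachdeva [15, Theorem 3.1]. Let $\mathcal L$ be the Laplacian of a connected weighted multigraph with $k$ vertices and $s$ edges, and let $d>1$. Their algorithm computes a permuted Cholesky factorization of a matrix $\mathcal L'$ that satisfies $\frac23\mathcal L\preceq\mathcal L'\preceq\frac43\mathcal L$ with probability at least $1-2/k^d$. The expected time and the expected number of nonzeros are $O(d^2s\log^3k)$.

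**LEMMA 2.2.** *Let $H$ be the sum of a positive diagonal matrix and the Laplacian of a graph with at most $n$ vertices and $\tilde O(n)$ edges. In $\tilde O(n)$ time and space, with failure probability at most $n^{-10}$, one can find a representation of a matrix $\Sigma$ with*

$$\tfrac12H^{-1}\preceq\Sigma\preceq H^{-1}.$$

*It supports multiplication by $\Sigma$ and sampling from $N(0,\Sigma)$ in $\tilde O(n)$ time.*

*Proof.* Represent the diagonal by edges to a new vertex, and let $\mathcal L$ be the resulting Laplacian. Let $P$ send $g$ to $(g,-\sum_ug(u))$. Then $H^{-1}=P^\top\mathcal L^+P$, and we take $\Sigma=\frac23P^\top(\mathcal L')^+P$. The factorization expresses $\Sigma$ as $F^\top F$, where $F$ and $F^\top$ are applied by sparse triangular solves. A sample is $F^\top\xi$ for a standard normal $\xi$. Take $d=\Theta(\log n)$, and restart, at most $O(\log n)$ times, any attempt that exceeds twice the expected time bound. ∎

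For a positive definite matrix $S$, we write

$$[g]_S=(g^\top Sg)^{1/2},\qquad |y|_S=(y^\top S^{-1}y)^{1/2}.$$

These norms are dual to each other. Enlarging $S$ increases the first and decreases the second.

## 3 A new algorithm

We assume that $n$ exceeds a suitable constant, since smaller instances can be solved by enumeration. The parameters are

$$\ell=\lceil50\sqrt{\ln n}\,\rceil,\qquad J=\lceil6\log_2n\rceil,\qquad m=9n\lceil\log_2n\rceil,$$

$$\rho=\frac1{10^7m\ell^{13}},\qquad\gamma=\frac{\rho}{1000\,\ell^{11}},\qquad T=\lceil20m/\gamma\rceil.$$

The algorithm keeps a partition $U$ of $V$, initially into singletons. We identify a subset of $U$ with the union of its classes. It also keeps a set $W\subseteq V$ and the value $\tau=f(W)$. One set is *better* than another if it has a smaller value, or the same value and more elements. Initially $W$ is the better of $\emptyset$ and $V$. Define

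$$h(\emptyset)=h(U)=0,\qquad h(X)=f(X)-\tau\quad(\emptyset\ne X\subsetneq U).$$

This function is submodular, because it arises from $f-\tau$ by lowering the values at $\emptyset$ and $U$.

To *scan* a point $y$ is to evaluate $f$ on the prefixes of its ordering and to replace $W$ whenever a better set appears. By (2.1), $\hat h(y)\ge0$ holds after the scan. Only scans change $W$ and $\tau$.

Next, the algorithm keeps a vector $x\in\mathbf R^U$ and a weighted graph on $U$. Let

$$H=\operatorname{diag}(|u|)_{u\in U}+\sum_ew_eb_eb_e^\top,\qquad\|y\|=(y^\top Hy)^{1/2},\qquad\|g\|_*=(g^\top H^{-1}g)^{1/2},$$

where the sum is over the edges. With $\Sigma$ from Lemma 2.2, put $R_e=b_e^\top\Sigma b_e$ for every pair $e$. For $S\succeq\Sigma$, we have $\|g\|_*\le\sqrt2\,[g]_S$.

A failure of Lemma 2.2 is called an *accident*. Section 4 names two more kinds of accident. All lemmas below assume that no accident has occurred.

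The graph changes only through the procedure $\mathsf{Link}(e)$.

- If $R_e\ge1/(1000n)$, it inserts $e$ as an edge of weight $1/R_e$.
- Otherwise, it merges the two classes of $e$, adds their entries of $x$, and contracts the pair in the graph.

Neither operation increases $\|x\|_*=\max\{x\cdot y\mid\|y\|\le1\}$. The first enlarges $H$, and the second restricts $y$ to a subspace.

**LEMMA 3.1.** *The procedure $\mathsf{Link}$ is called at most $m$ times, and $I\preceq H\preceq n^4I$ always holds.*

*Proof.* As long as there have been at most $n^2$ insertions, $I\preceq H\preceq(n+2000n^3)I\preceq n^4I$. Initially $\det H=1$. An insertion multiplies $\det H$ by $1+b_e^\top H^{-1}b_e/R_e\ge2$.

For a contraction, make a unimodular change of variables in which $b_e\cdot y$ is a coordinate. The contraction deletes that row and column. By Cramer's rule, it multiplies $\det H$ by $b_e^\top H^{-1}b_e\ge n^{-4}$.

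There are fewer than $n$ contractions, and $\det H\le n^{4n}$. So there are at most $8n\log_2n<n^2$ insertions. ∎

Each iteration begins by finding $p$ with $\|p+H^{-1}x\|\le\rho/100$. We will see that $\|x\|_*\le1/2$. Starting from $p=0$, it then suffices to repeat $p:=p-\Sigma(Hp+x)$ for $O(\log n)$ steps, as each step halves the error. For any vector $g$, any $\lambda\ge0$, and any $S\succeq\Sigma$, expanding the square gives

$$\|x+\lambda g\|_*^2-\|x\|_*^2\le-2\lambda\,g\cdot p+\tfrac1{30}\lambda\rho\,[g]_S+2\lambda^2[g]_S^2.\tag{3.1}$$

The complete algorithm is as follows. In Steps 1 to 3, brackets refer to $\Sigma$.

**Algorithm** $\mathsf{SparseSFM}$

**Step 0:** Initialize $U$ and $W$. Put $x:=0$, and start with no edges.

**Step 1:** If $|U|=1$, return $W$. Compute $\Sigma$ and $p$. Scan $p$, and put $g^\circ:=g_p$. If $g^\circ=0$, return $W$.

**Step 2:** Put $p':=p-\rho\,\Sigma g^\circ/[g^\circ]$, and scan $p'$. The function $h$ is now fixed for the rest of the iteration. Put $g_0:=g_p$ for this $h$.

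**Step 3:** If $g_0\cdot p\ge\rho[g_0]/6$, put $x:=x+\rho g_0/(20[g_0])$ and go to Step 1.

**Step 4:** Apply $\mathsf{Locate}$. If it returns a frame, apply $\mathsf{Sample}$. Otherwise, apply $\mathsf{Shift}$. Go to Step 1.

An iteration that updates $x$ in Step 3 is a *descent*, and one that reaches Step 4 is a *search*. The run is cut off, returning $W$, after $T$ searches or $30/\rho^2$ iterations. It is also cut off if an operation is undefined or if a call of $\mathsf{Link}$ would exceed the bound $m$.

Let $t\ge0$ be the decrease of $\tau$ in Step 2. Let $b=\chi_u-\chi_v$, where $u$ is first and $v$ is last in the ordering of $p$. Then $g_0=g^\circ+tb$. Since $p$ was scanned, we have $g^\circ(u)\ge0$ and $g^\circ\cdot p\ge0$. It follows that

$$g_0\ne0,\qquad g_0\cdot p\ge t\,b\cdot p\ge0.\tag{3.2}$$

By (3.1), a descent lowers $\|x\|_*^2$ by at least $(\frac1{60}-\frac1{600}-\frac1{200})\rho^2=\rho^2/100$. When there is no descent, the greedy base varies substantially near $p$.

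**LEMMA 3.2.** *In a search, some $y$ satisfies $|y-p|_\Sigma=\rho$ and $[g_y-g_0]_\Sigma\ge[g_0]_\Sigma/6$.*

*Proof.* Put $p''=p-\rho\,\Sigma b/[b]$ and $d(y)=\hat h(y)-g_0\cdot y$. Since $g_0$ is optimal at $p$, we have $d(y)\le(g_y-g_0)\cdot(y-p)$. Hence $d(y)\le\rho[g_y-g_0]$ for $y\in\{p',p''\}$.

The point $p'$ was scanned, so

$$d(p')\ge-g_0\cdot p'\ge\rho\,([g^\circ]-t[b])-g_0\cdot p.$$

The vector $g^\circ$ is still a base, because $h$ has not decreased. Using (3.2), we get

$$d(p'')\ge(g^\circ-g_0)\cdot p''=\rho t[b]-t\,b\cdot p\ge\rho t[b]-g_0\cdot p.$$

Therefore $d(p')+2d(p'')\ge\rho[g_0]-3g_0\cdot p>\rho[g_0]/2$. One of $p'$ and $p''$ is the required point. ∎

For the analysis, let $A$ be the maximal minimizer of $f$, and suppose $\emptyset\ne A\ne V$. While $A$ is a union of classes, $h(A)\le0$ holds, so every base satisfies $g(A)\le0$. We follow the quantities

$$N=\|\chi_A\|,\qquad Z=N+x(A).$$

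A state is *safe* if $A$ is a union of classes and $N<22\sqrt n$. For $e\in\delta(A)$, the Cauchy–Schwarz inequality gives

$$1=(b_e\cdot\chi_A)^2\le2R_eN^2.\tag{3.3}$$

In a safe state, this forces $R_e>1/(1000n)$. So $\mathsf{Link}(e)$ keeps $A$ a union of classes. It raises $N$ by at most $1/(2R_eN)$ if $e\in\delta(A)$, and it leaves $N$ unchanged otherwise.

Sections 5 and 6 establish the following properties of a search. They are conditional on everything up to the end of $\mathsf{Locate}$.

- **(P1)** The value $\|x\|_*^2$ grows by at most $100\ell^2\rho^2$.
- **(P2)** The procedure $\mathsf{Link}$ is called with probability at least $\gamma$.
- **(P3)** From a safe state, the expected increase of $Z$ is at most $n^{-10}N$.

## 4 Locating a stable frame

The bases near $p$ may differ enormously in size. This section looks for a neighborhood in which their size and their variation are comparable.

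A *frame* $(q,r,S,G)$ consists of a center, a radius, a covariance matrix, and a size bound. Frame $0$ is $(p,2\rho,\Sigma,[g_0]_\Sigma)$. Frame $i$ will have

$$r_i=2^{1-i}\rho,\qquad S_i=\Sigma+\sum_{j<i}a_ja_j^\top.$$

The procedure $\mathsf{Locate}$ performs the following round for $i=0,\dots,2J-1$.

**(L1)** Draw $\ell^2$ independent vectors $z=a+\sum_{j<i}\xi_ja_j$, where $a\sim N(0,\Sigma)$ and $\xi$ is standard normal. Thus $z\sim N(0,S_i)$. Say that $z$ *passes* if $g_{q_i+\ell r_iz}\cdot z\le4\ell^2G_i$. If all of them pass, return frame $i$.

**(L2)** Otherwise, take the first $z$ that fails, and let $a_i$ be its component $a$. This defines $S_{i+1}$. Divide the segment from $q_i$ to $q_i+\ell r_iz$ into $4\ell^2$ equal pieces. Let $G_{i+1}$ be the maximum of $[g_y]_{S_{i+1}}$ over the division points $y$, including both ends.

**(L3)** Choose consecutive division points $y,y'$ that maximize $[g_y-g_{y'}]_{S_{i+1}}$. Put $q_{i+1}:=y$.

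It is an accident if some draw in (L1) violates

$$1+\|\xi\|_2^2\le\ell^2,\qquad\text{or}\qquad|g\cdot a|\le\ell\,[g]_\Sigma\ \text{ for some } g\in\{g_0,g_{q_i}\}\cup\{b_e\mid e\text{ a pair}\}.\tag{4.1}$$

It is also an accident if a frame is returned although a single draw passes with probability less than $0.9$.

The dimension of $\xi$ is at most $2J\le\ell^2/32$, so the median of $\|\xi\|_2$ is at most $\ell/4$. Hence one draw violates (4.1) with probability at most $e^{-\ell^2/32}+2n^2e^{-\ell^2/2}$. The last kind of accident has probability at most $0.9^{\ell^2}$ per round. Altogether, $\mathsf{Locate}$ has an accident with probability at most $n^{-10}$.

**LEMMA 4.1.** *Every frame $(q,r,S,G)$ constructed has the following properties, with norms taken in $S$.*

(a) *$S\succeq\Sigma$, and $[b_e]\le\ell^2\sqrt{R_e}$ for all pairs $e$.*

(b) *$[g_q]\le G$ and $[g_0]\le G$.*

(c) *Some $\tilde q$ satisfies $|\tilde q-q|\le r/2$ and $[g_{\tilde q}-g_q]\ge G/(8\ell^2)$.*

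(d) *$|q-p|\le4\ell^2\rho$.*

*Moreover, $G_{i+1}\ge4\ell G_i$, and every division point $y$ of round $i$ satisfies $|y-q_i|_{S_{i+1}}\le\ell^2r_i$.*

*Proof.* By (4.1), $[b_e]_S^2\le(1+2J\ell^2)R_e$, which gives (a). Frame $0$ satisfies (b) and (d) trivially, and it satisfies (c) by Lemma 3.2.

Consider round $i$, and take norms in $S_{i+1}$. The failing vector is $z=a_i+\sum_{j<i}\xi_ja_j$. For every $g$, the Cauchy–Schwarz inequality gives $(g\cdot z)^2\le(1+\|\xi\|_2^2)[g]^2$. Hence $|z|\le\ell$. The segment thus has length at most $\ell^2r_i$, and each piece has length at most $r_{i+1}/2$. Summing the lengths over the rounds proves (d).

Since $z$ fails, $G_{i+1}\ge4\ell^2G_i/|z|\ge4\ell G_i$. By (4.1) and (b) for frame $i$, both $[g_{q_i}]$ and $[g_0]$ are at most $2\ell G_i\le G_{i+1}/2$. This and the definition of $G_{i+1}$ prove (b).

Finally, the norm of the base rises by at least $G_{i+1}/2$ between $q_i$ and some division point. Across one of the $4\ell^2$ pieces, the base must then change by at least $G_{i+1}/(8\ell^2)$. This proves (c). ∎

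Suppose that $(q,r,S,G)$ is returned. Put $\Gamma=4\ell^2G$ and

$$\mathcal Z=\{z\mid\hat h(q+2rz)\le\hat h(q)+\ell r\Gamma,\ \ \hat h(q-2rz)\le\hat h(q)+\ell r\Gamma\}.$$

This set is closed, convex, and symmetric. Two greedy computations decide membership in it.

**LEMMA 4.2.** *A vector $z\sim N(0,S)$ lies in $\mathcal Z$ with probability at least $1-n^{-20}$. If $z,z'\in\mathcal Z$ and $g$ is optimal at $q+rz$, then*

$$|g\cdot z'|\le2\ell\Gamma,\qquad[g]_S\le4\Gamma,\qquad g\cdot p\ge-20\ell^2\rho\Gamma.$$

*Proof.* A passing vector $z$ satisfies $\hat h(q+\ell rz)\le\hat h(q)+\ell r\Gamma$. So $\mathcal K=(2/\ell)\mathcal Z$ contains every $z$ such that both $z$ and $-z$ pass, and its Gaussian measure is at least $0.8$.

If $\mathcal K$ missed a point with $|z|_S\le1$, it would lie in a slab of half-width one standard deviation. Such a slab has measure below $0.69$. Thus $\mathcal K$ contains the unit ball, and its gauge is 1-Lipschitz with median at most $1$. By concentration, $z\notin\mathcal Z$ has probability at most $e^{-(\ell/2-1)^2/2}\le n^{-20}$.

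Put $y=q+rz$. Convexity gives

$$\hat h(y+rz')\le\hat h(q)+\ell r\Gamma,\qquad\hat h(y)\ge2\hat h(q)-\hat h(q-rz)\ge\hat h(q)-\ell r\Gamma/2.$$

Hence $r\,g\cdot z'\le\hat h(y+rz')-\hat h(y)\le2\ell r\Gamma$, and the same holds for $-z'$. As $\mathcal Z$ contains the ball of radius $\ell/2$, we obtain $[g]_S\le4\Gamma$.

By (3.2) and Lemma 4.1, $\hat h(q)\ge g_0\cdot q\ge-4\ell^2\rho G=-\rho\Gamma$. Since $r\le2\rho$, we conclude that

$$g\cdot p=\hat h(y)-r\,g\cdot z-g\cdot(q-p)\ge-(1+\ell+4\ell+16\ell^2)\rho\Gamma\ge-20\ell^2\rho\Gamma.\qquad∎$$

## 5 Links from a stable frame

Let $(q,r,S,G)$ be the frame returned by $\mathsf{Locate}$. Put $\lambda=\rho/\Gamma$ and $\alpha=1/(2\ell^7)$. The procedure $\mathsf{Sample}$ consists of three steps.

**(S1)** Draw independent $z_1,z_2\sim N(0,S)$. Let $\mathcal E$ be the event that both lie in $\mathcal Z$. If $\mathcal E$ fails, stop. Put

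$$w=\frac{z_1+z_2}2,\qquad\zeta=\frac{z_1-z_2}2,\qquad y(t)=q+r(w+t\zeta)\quad(-1\le t\le1).$$

**(S2)** Draw $t$ uniformly from $[-1,1]$, and put $x:=x+\lambda g_{y(t)}$.

**(S3)** Let $\varphi(t)=g_{y(t)}\cdot\zeta$ and $D=\varphi(1)-\varphi(-1)$. With probability $\alpha\lambda D$, do the following. Draw a level uniformly from $(\varphi(-1),\varphi(1))$. Perform $\ell^2$ bisection steps to enclose the time at which $\varphi$ crosses that level. If the orderings at the two ends of the final interval differ in just one pair $e$, and $|b_e\cdot\zeta|\le\ell^3\sqrt{R_e}$, apply $\mathsf{Link}(e)$.

The vectors $w$ and $\zeta$ are independent, each with covariance $S/2$. Almost surely, $y(t)$ meets the hyperplanes one at a time. The function $\varphi$ is then a nondecreasing step function, with a jump of $c_e|b_e\cdot\zeta|$ at the crossing of $\Pi_e$.

On $\mathcal E$, both $\zeta$ and all the points $w+t\zeta$ lie in $\mathcal Z$. So $D\le4\ell\Gamma$ by Lemma 4.2, and $\alpha\lambda D\le1$. Each crossing is targeted by (S3) with probability $\alpha\lambda c_e|b_e\cdot\zeta|$.

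**LEMMA 5.1.** *The procedure $\mathsf{Sample}$ satisfies* (P1) *and* (P2).

*Proof.* By (3.1) and Lemma 4.2, $\|x\|_*^2$ grows by at most $(40\ell^2+33)\rho^2$. This gives (P1).

For (P2), we first bound $D$ from below. Write $g(z)=g_{q+rz}$ and

$$\Delta(z)=\hat h(q+rz)+\hat h(q-rz)-2\hat h(q)\ge0.$$

We have $2D=(g(z_1)-g(z_2))\cdot(z_1-z_2)$. The symmetry of $\mathcal Z$ gives $\mathbf E[z\mathbf 1_{\mathcal Z}]=0$, so the cross terms vanish in expectation. Also $r\,g(z)\cdot z\ge\hat h(q+rz)-\hat h(q)$. Using symmetry once more,

$$\mathbf E[D\mathbf 1_{\mathcal E}]=\Pr[z\in\mathcal Z]\;\mathbf E[g(z)\cdot z\,\mathbf 1_{\mathcal Z}]\ge\frac{0.99}{2r}\,\mathbf E[\Delta(z)\mathbf 1_{\mathcal Z}].$$

Take $\tilde q$ from Lemma 4.1(c), and put $s=g_{\tilde q}-g_q$. Since $s\cdot\tilde q\ge0$, we have $s\cdot q\ge-r[s]_S/2$. Bounding $\hat h(q+rz)$ below by $g_{\tilde q}$ and $\hat h(q-rz)$ below by $g_q$ gives $\Delta(z)\ge r\,s\cdot z+s\cdot q$. As $\Delta$ is even,

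$$\Delta(z)\ge r\,|s\cdot z|-r[s]_S/2.$$

With probability at least $0.3$, we have both $|s\cdot z|\ge[s]_S$ and $z\in\mathcal Z$. Therefore

$$\mathbf E[D\mathbf 1_{\mathcal E}]\ge\frac{[s]_S}{14}\ge\frac{\Gamma}{448\,\ell^4}.$$

It remains to consider the two tests in (S3). By Lemma 4.1(a), all pairs satisfy $|b_e\cdot\zeta|\le\ell^3\sqrt{R_e}$, except with probability at most $n^2e^{-\ell^2}$. Fix such a $\zeta$ with distinct entries. Then $|b_e\cdot\zeta|\le n$, because $R_e\le2$.

For distinct pairs $e$ and $e'$, the difference of the two crossing times is, up to sign, a constant plus

$$\Bigl(\frac{b_e}{b_e\cdot\zeta}-\frac{b_{e'}}{b_{e'}\cdot\zeta}\Bigr)\cdot w.$$

The vector in parentheses has an entry of magnitude at least $1/n$. The covariance of $w$ is at least $I/(4n^4)$. So the difference is normal with standard deviation at least $1/(2n^3)$. By a union bound, some two crossing times are within $2^{1-\ell^2}$ of each other with probability at most $4n^7\,2^{1-\ell^2}$.

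Outside an event of probability $n^{-10}$, both tests therefore succeed whichever crossing is targeted. The probability of a link is thus at least

$$\alpha\lambda\Bigl(\frac{\Gamma}{448\,\ell^4}-4\ell\Gamma n^{-10}\Bigr)\ge\frac{\alpha\rho}{500\,\ell^4}=\gamma.\qquad∎$$

The next lemma is the heart of the analysis. It shows that the update of $x$ pays for the edges that cross $A$.

**LEMMA 5.2.** *The procedure $\mathsf{Sample}$ satisfies* (P3).

*Proof.* Put $\mathcal Y=q+r\mathcal Z$ and $\beta=6\Gamma N$. By Lemma 4.2, a base $g$ optimal at a point of $\mathcal Y$ satisfies $-g(A)\le\|g\|_*N\le\beta$.

Condition on $\zeta$ only, and let $\psi_t$ be the density of $y(t)$. Its covariance is $r^2S/2\succeq r^2H^{-1}/4$. So Lemma 2.1 applies to $\psi_t$ with $\kappa=2N/r$.

The segment crosses $\Pi_e$ at time $t$ and point $y$ exactly when $y(0)=y-rt\zeta$. This change of variables has Jacobian $r|b_e\cdot\zeta|$. Hence the expected value of $c_e$ at a crossing of $\Pi_e$ inside $\mathcal Y$, counted as zero when there is none, equals

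$$r\,|b_e\cdot\zeta|\int_{-1}^1\int_{\Pi_e\cap\mathcal Y}c_e\,\psi_t\,d\nu_e\,dt.$$

On $\mathcal E$, every crossing lies in $\mathcal Y$. A crossing leads to a link with probability at most $\alpha\lambda c_e|b_e\cdot\zeta|$, and only if $(b_e\cdot\zeta)^2\le\ell^6R_e$. The link raises $N$ by at most $1/(2R_eN)$, and only if $e\in\delta(A)$. So the expected increase of $N$, given $\zeta$, is at most

$$\frac{\alpha\lambda\ell^6r}{2N}\int_{-1}^1\sum_{e\in\delta(A)}\int_{\Pi_e\cap\mathcal Y}c_e\,\psi_t\,d\nu_e\,dt.$$

Apply Lemma 2.1 and average over $\zeta$. With $t$ uniform in $[-1,1]$, the expected increase of $N$ is at most

$$2\alpha\lambda\ell^6\Bigl(\ell\,\mathbf E\min\{B(y(t)),\beta\}+\beta e^{-\ell^2/2}\Bigr)\le\lambda\,\mathbf E[B(y(t))\mathbf 1_{\mathcal E}]+3\lambda\beta n^{-20}.$$

Here we used $2\alpha\ell^7=1$ and $\Pr[\mathcal E]\ge1-2n^{-20}$.

Step (S2) changes $x(A)$ by $-\lambda B(y(t))\mathbf 1_{\mathcal E}$, which cancels the first term. What remains is at most $18\rho Nn^{-20}\le n^{-10}N$. ∎

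## 6 Links from a single element

Suppose that all $2J$ rounds of $\mathsf{Locate}$ end without returning a frame. The bases have then grown by a large factor within a very small region. We show that moving one element reproduces much of this growth. This is what keeps the running time independent of the function values.

Let $q=q_J$, $G=G_J$, and $S=S_{2J}$. Let $y$ be a division point of the last round with $[g_y]_S=G_{2J}$. The procedure $\mathsf{Shift}$ is as follows.

**(H1)** Choose $v$ maximizing $|g_y(v)|$, and put $\eta=\max_e|b_e\cdot(y-q)|$. Put $q'=q+2\eta\chi_v$ if $g_y(v)>0$, and $q'=q-2\eta\chi_v$ otherwise.

**(H2)** Put $s=g_{q'}-g_q$, $\Gamma=[s]_S$, and $\lambda=\rho/\Gamma$. Put $x:=x+\lambda(g_q+g_{q'})$.

**(H3)** Put $d=Ss/\Gamma$. With probability $\rho/\ell^2$, choose $u\ne v$ with probability proportional to $|s(u)|\,|d(u)-d(v)|$, and apply $\mathsf{Link}(\{u,v\})$.

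**LEMMA 6.1.** *The procedure $\mathsf{Shift}$ satisfies* (P1), (P2), *and* (P3).

*Proof.* Let $g$ be a vector with $g(U)=0$. It is a nonnegative combination of vectors $\pm b_e$ with total weight $\|g\|_1/2$. By Lemmas 3.1 and 4.1(a), for the matrix $S'$ of any frame,

$$n^{-3}\|g\|_\infty\le[g]_{S'}\le n^2\|g\|_\infty.$$

By Lemma 4.1(b) for frame $J$, the entries of $g_q$ and $g_0$ are at most $n^3G$ in magnitude. Hence $[g_q]_S$ and $[g_0]_S$ are at most $n^5G$. On the other hand, $G_{2J}\ge4^JG\ge n^{12}G$, so $|g_y(v)|\ge n^{10}G$. In particular $g_y\ne g_q$, and thus $\eta>0$.

Suppose $g_y(v)>0$. An element $u$ that precedes $v$ in the ordering of $q'$ has $q(u)\ge q(v)+2\eta$, and hence $y(u)>y(v)$. By submodularity, $g_{q'}(v)\ge g_y(v)$. If $g_y(v)<0$, the symmetric argument gives $g_{q'}(v)\le g_y(v)$. In both cases $|s(v)|\ge n^9G$. Therefore $\Gamma\ge n^6G$, and

$$[g_0]_S\le\Gamma,\qquad[g_q]_S\le\Gamma,\qquad[g_{q'}]_S\le2\Gamma.$$

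By Lemma 4.1, $|y-q|_S\le2\ell^2r_J\le4\ell^2\rho/n^6$, so $\eta\le6\ell^4\rho/n^6$. Since $|\chi_v|_S\le\sqrt2\,n^2$, we get $|q'-q|_S\le\rho$. Thus both $q$ and $q'$ are within distance $5\ell^2\rho$ of $p$. For either of these points $o$, (3.2) gives

$$g_o\cdot p=\hat h(o)-g_o\cdot(o-p)\ge(g_0-g_o)\cdot(o-p)\ge-15\ell^2\rho\Gamma.$$

By (3.1), $\|x\|_*^2$ grows by at most $(60\ell^2+19)\rho^2$, which is (P1). Property (P2) holds because $\rho/\ell^2\ge\gamma$.

We turn to (P3). As $s(U)=0$, we have $\Gamma=s\cdot d=\sum_{u\ne v}s(u)(d(u)-d(v))$. So the weights in (H3) sum to at least $\Gamma$. Moreover $|d|_S=1$, which gives $|d(u)-d(v)|\le\ell^2\sqrt{R_{\{u,v\}}}$. The pair $\{u,v\}$ is therefore linked with probability at most $\lambda|s(u)|\sqrt{R_{\{u,v\}}}$.

Only $v$ moves in the ordering, so submodularity implies that $s(u)s(v)\le0$ for all $u\ne v$. Hence the sum of $|s(u)|$ over the pairs $\{u,v\}\in\delta(A)$ equals $|s(A)|$. By (3.3), the expected increase of $N$ is at most

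$$\sum_{\{u,v\}\in\delta(A)}\frac{\lambda|s(u)|}{2N\sqrt{R_{\{u,v\}}}}\le\lambda|s(A)|\le-\lambda\bigl(g_q(A)+g_{q'}(A)\bigr).$$

The right side is exactly the decrease of $x(A)$ in (H2). ∎

## 7 Correctness and complexity

We now combine the three properties.

**LEMMA 7.1.** *One run of $\mathsf{SparseSFM}$ returns the maximal minimizer with probability at least $1/2$.*

*Proof.* If $A$ is $\emptyset$ or $V$, then $W=A$ from the start, and no set is better. Assume otherwise.

There are at most $30/\rho^2=\tilde O(n^2)$ iterations, so an accident occurs with probability $o(1)$. An accident always comes before the change of $x$ or $H$ in its iteration. For the analysis, we freeze the run at the first accident.

There are at most $T$ searches. By (P1), the total increase of $\|x\|_*^2$ is at most $100\ell^2\rho^2T\le1/4$. Consequently $\|x\|_*\le1/2$ throughout, and there are at most $25/\rho^2$ descents. Since $T\le1/\rho^2$, the limit on iterations is not reached. By (P2) and Lemma 3.1, the expected number of searches is at most $m/\gamma$. By Markov's inequality, the run is cut off at $T$ searches with probability at most $1/20$.

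While $A$ is a union of classes, $|x(A)|\le\|x\|_*N\le N/2$, and so $Z\ge N/2$. Initially $Z=\sqrt{|A|}\le\sqrt n$. Stop the process when $Z$ first reaches $11\sqrt n$. Before that time every state is safe, so no contraction splits $A$.

A descent adds a positive multiple of a base to $x$, and hence does not increase $Z$. By (P3), a search multiplies $Z$ by at most $1+2n^{-10}$ in expectation. So if $Z_i$ is the value after $i$ iterations, then $(1+2n^{-10})^{-i}Z_i$ is a nonnegative supermartingale. By the maximal inequality, $Z$ reaches $11\sqrt n$ with probability at most $1/11+o(1)$.

With probability at least $1/2$, therefore, the run returns in Step 1 while $A$ is a union of classes. Since $\emptyset\ne A\ne V$, we then have $|U|\ge2$, and the run returns because $g^\circ=0$.

As $0$ is a base, $h(A)\ge0$, so $\tau$ is the minimum of $f$. Let $P$ consist of all classes but the last in the ordering of $p$. Then $h(P)=g^\circ(P)=0$, so $P$ is a minimizer and $P\subseteq A$. Because $A$ is a union of classes other than $V$, we get $A=P$. The set $P$ has been evaluated in a scan, and thus $W=A$. ∎

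We next count the resources. The procedure $\mathsf{Locate}$ computes $O(J\ell^2)$ greedy bases. The rest of an iteration computes $O(\ell^2)$ more. Each takes at most $n$ evaluations and one sort, and each set evaluated is a prefix of a linear ordering of $V$.

Every matrix $S$ is $\Sigma$ plus $O(\log n)$ terms of rank one. By Lemma 2.2, multiplying by $S$ and sampling from $N(0,S)$ take $\tilde O(n)$ time. The algorithm computes $R_e$ for at most one pair per iteration, and it never computes a norm $|y|_S$. An iteration thus takes $\tilde O(n)$ evaluations and $\tilde O(n)$ further operations.

The storage consists of the partition, the set $W$, at most $m$ edges, one sparse factorization, and $O(\log n)$ vectors. By the cutoff rules, these bounds hold whether or not there is an accident. Finally, we make $O(\log n)$ independent runs, one after another, and keep the best set returned.

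**THEOREM 7.1.** *Let $f:2^V\to\mathbf R$ be a submodular function on $n$ elements, given by an evaluation oracle, and let $c>0$ be a constant. The best output of $O(\log n)$ independent runs of $\mathsf{SparseSFM}$ is the unique maximal minimizer of $f$ with probability at least $1-n^{-c}$. In the real arithmetic model of Section 1, with square roots and random sampling, every execution evaluates $f$ on the prefixes of $\tilde O(n^2)$ linear orderings, takes $\tilde O(n^3\mathrm{EO}+n^3)$ time, and uses $\tilde O(n)$ words apart from the oracle.*
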